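# Exact Posteriors and Optimal Active Learning Rates for Infinitely Wide ReLU Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The transport Neural Tangent Kernel (tNTK) selects experiments for a conditional generative model by Gaussian process conditioning. This treats the transport map as observed. An experiment, however, reveals only the distribution that the map produces, and infinitely many maps produce the same distribution. We prove that almost nothing is lost when the generator is drawn from the Gaussian prior of an infinitely wide ReLU network. Fix any depth, any dimension $d\ge2$, and any base measure on $\mathbb R^d$ with a smooth positive density and finite second moment. Then the output distributions at finitely many conditions almost surely determine the transport maps at those conditions, up to one common orthogonal transformation of the noise. No injectivity, monotonicity or optimality of the maps is assumed. Two consequences follow for the last-layer tNTK of this prior when distributions are observed exactly. First, its Gaussian process variance bounds the true posterior Fréchet variance, with no remainder term. Second, for conditions uniform on $[0,1]^n$, greedy tNTK selection of $N$ experiments with small regularization attains expected squared Wasserstein risk of order $N^{-3/n}$. No adaptive strategy has a better rate, even if it observes the transport maps themselves.

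## 1 Introduction

A single-cell perturbation assay destroys the cells that it measures. It returns one population of cells per condition and never shows the same cell under two conditions. Conditional generative models describe such data by maps $T(x)$ that push a base measure $\nu$ to the distribution $\mu(x)$ seen at condition $x$. Since each condition is expensive, the choice of conditions matters.

Ryu, Cho and Lopez [1] proposed making this choice with the tNTK. They use it as the covariance of a Gaussian process (GP) and greedily minimize total posterior variance, as in active learning for regression [2, 3]. Related work selects time points for measure-valued trajectories [4]. The main theorem of [1] bounds the Fréchet variance of a prediction under an assumed Gaussian parameter posterior with small covariance. It leaves two questions open. Does the GP variance describe the uncertainty that remains after observing distributions? Does the selection rule learn as fast as possible?

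The obstacle is identifiability. Composing $T(x)$ with any $\nu$-preserving map leaves $\mu(x)$ unchanged, and that map may vary with $x$. This is the classical indeterminacy of nonlinear latent variable models [5, 6]. Known remedies use auxiliary variables [7], injective piecewise affine decoders [8], symmetry-breaking conditions [9], or a growing number of outputs [10]. To our knowledge, none of these covers the Gaussian field underlying the tNTK, which is nowhere affine and can fold space onto itself.

We show that the infinite-width ReLU prior removes the indeterminacy. Outside a null set, generators with the same output distributions differ only by one orthogonal change of the noise (Theorem 2). Unpaired distributions are therefore as informative as paired observations for every prediction that is invariant under this change. For this prior, with $d\ge2$ and exactly observed distributions, we deduce that the GP variance is a valid bound (Theorem 3) and that greedy selection has the optimal rate (Theorem 4).

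The proof reads the generator from the fine-scale roughness of its output density. The closest antecedent is the work of Anderes and Chatterjee [11], who, following Guyon and Perrin [12], use quadratic variations to recover a smooth invertible deformation $f$ from an observed field $Z\circ f$. We borrow that idea and their use of Gaussian concentration. In our setting the field is unobserved, it acts as its own deformation, and it need not be invertible. We must separate the overlapping branches of the map and then reassemble them across a critical set that can be fractal.

After the background (Section 2), we show that the GP variance can be wrong without pairing (Section 3). We then state the recovery theorems (Section 4) and their consequences for active learning (Section 5).

## 2 Background

### 2.1 Conditional Generative Models at Infinite Width

Conditions lie in $\mathcal X=[0,1]^n$. Noise and outputs lie in $\mathbb R^d$, and **$d\ge2$ throughout**. A probability measure $\nu$ on $\mathbb R^d$ is *admissible* if it has a positive $C^\infty$ density and finite second moment. The standard Gaussian is an example. A generator $T$ defines
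$$\mu(x)=T(x)_\#\nu,\qquad T(x):\mathbb R^d\to\mathbb R^d .$$

Consider a ReLU network with $L\ge1$ hidden layers, input $u=(x,z,1)$ and no further biases. At infinite width, the inner product of its last hidden features is [13, 14]
$$K_L(u,u')=|u||u'|\,\kappa^{\circ L}(\cos\angle(u,u')),\qquad \kappa(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi}.$$
Under the *ReLU prior*, the $d$ coordinates of $(x,z)\mapsto T(x)(z)$ are independent centered Gaussian fields with covariance $K_L$.

### 2.2 Active Learning with the tNTK

The last-layer tNTK [1] of this model is
$$k(x,x')=d\int K_L\big((x,z,1),(x',z,1)\big)\,d\nu(z)=\mathbb E\langle T(x),T(x')\rangle_{L^2(\nu)} .$$
For a design $S=(x_1,\dots,x_N)$ and $\lambda>0$, set
$$\sigma^2(x\mid S)=k(x,x)-k(S,x)^\top\big(k(S,S)+\lambda I\big)^{-1}k(S,x).$$
With $\mathcal X$ as the pool, the selection rule of [1] becomes
$$x_{t+1}\in\operatorname*{arg\,min}_{x'\in\mathcal X}\int_{\mathcal X}\sigma^2(x\mid x_1,\dots,x_t,x')\,dx. \tag{1}$$
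We keep the kernel fixed between rounds and allow repeated points.

The *unpaired data* are $\mu_S=(\mu(x_i))_{i\le N}$. The *paired data* are $T_S=(T(x_i))_{i\le N}$. The posterior Fréchet variance is
$$V_F(x\mid\mu_S)=\inf_{\rho\in\mathcal P_2(\mathbb R^d)}\mathbb E\big[W_2^2(\mu(x),\rho)\mid\mu_S\big].$$

## 3 The Pairing Problem

### 3.1 What paired data would give

Let $\alpha=(k(S,S)+\lambda I)^{-1}k(S,x)$, and define
$$\hat\mu(x)=\Big(\sum_i\alpha_iT(x_i)\Big)_{\#}\nu. \tag{2}$$
Coupling through the shared noise, as in [1], gives
$$\mathbb E\,W_2^2(\hat\mu(x),\mu(x))\le\mathbb E\Big\|T(x)-\sum_i\alpha_iT(x_i)\Big\|_{L^2(\nu)}^2=\sigma^2(x\mid S)-\lambda|\alpha|^2. \tag{3}$$
The predictor (2) adds outputs that come from the same noise under different conditions. It is not evident that it can be formed from $\mu_S$.

### 3.2 A linear example

For other Gaussian priors it cannot. Take $n=2$, $\nu=\mathcal N(0,I)$ and $T(x)(z)=(x^{(1)}A_1+x^{(2)}A_2)z$, where $A_1,A_2$ are independent standard Gaussian matrices. The tNTK is $d^2\,x\cdot x'$. For $S=(e_1,e_2)$ and $x=(1,1)$, we get $\sigma^2(x\mid S)\to0$ as $\lambda\to0$.

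Replacing $A_2$ by $-A_2$ preserves the prior and the data. It almost surely changes the covariance $(A_1+A_2)(A_1+A_2)^\top$ of $\mu(x)$. Hence $V_F(x\mid\mu_S)>0$, although the GP formula reports certainty in the limit.

## 4 Recovering a Generator from Its Output Distribution

### 4.1 A general recovery theorem

**Definition 1 (Regular field).** Let $F=F_0+G:\mathbb R^d\to\mathbb R^d$, where $F_0$ is deterministic and smooth, and the coordinates of $G$ are independent centered Gaussian fields with covariance $K$. We call $F$ *regular* if the following hold.

- **(R1)** $K$ is smooth off the diagonal. Near the diagonal, $K=K_0+(-1)^{\lceil s\rceil}q^s$ for a non-integer $s\ge3/2$ and smooth functions $K_0,q$. Here $q(z,z')=(z-z')^\top g(z)(z-z')+O(|z-z'|^3)$ for a smooth Riemannian metric $g$.
- **(R2)** The values and first derivatives of $G$ at any finite set of distinct points form a nondegenerate Gaussian vector.
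- **(R3)** Almost surely $F$ is proper, that is, $|F(z)|\to\infty$ as $|z|\to\infty$.

**Theorem 1 (Almost sure recovery).** *Fix the law of a regular field on $\mathbb R^d$, $d\ge2$. For each admissible $\nu$ there is a Borel set $\mathcal G_\nu\subset C^1(\mathbb R^d;\mathbb R^d)$ of probability one with the following property. If $F\in\mathcal G_\nu$, $F'\in\mathcal G_{\nu'}$ and $F_\#\nu=F'_\#\nu'$, then there is a smooth isometry $R$ of $(\mathbb R^d,g)$ such that*
$$F=F'\circ R,\qquad R_\#\nu=\nu' .$$

The proof is given in Appendix A. The theorem is consistent with the impossibility results [5, 6]. Many other maps have the same output distribution, but they lie in a null set of the prior.

### 4.2 What the density reveals

Let $p$ be the density of $\nu$. Define
$$\tilde g=\Big(\frac{p^2}{\det g}\Big)^{1/(s+d)}g,\qquad \Gamma(z)=DF(z)\,\tilde g(z)^{-1}DF(z)^\top. \tag{4}$$
We show that the small-scale fluctuations of the output density near a regular value $y$ determine the function
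$$\xi\longmapsto\sum_{z\in F^{-1}(y)}(\det\Gamma(z))^{-1/2}\,\big(\xi^\top\Gamma(z)\xi\big)^{-s-d/2}. \tag{5}$$
For almost every $y$, its complex singularities separate the summands. The distribution therefore determines the set of *labels* $\Lambda(z)=(F(z),\Gamma(z))$, which describes each invertible branch of $F$ up to a local isometry. The remaining work is to prove that these branches fit together in only one way.

### 4.3 ReLU generators

Let $O_\nu=\{R\in O(d):R_\#\nu=\nu\}$. We write $T\circ R$ for the generator $(x,z)\mapsto T(x)(Rz)$.

**Theorem 2 (Unpaired data determine the pairing).** *Fix $L\ge1$, $d\ge2$, an admissible $\nu$ and a finite design $S$. There is a Borel set $\mathcal G$ of probability one under the ReLU prior with the following property. If $T,T'\in\mathcal G$ have the same output distributions on $S$, then $T_S=T'_S\circ R$ for a single $R\in O_\nu$.*

The proof is given in Appendix B. In particular, the marginals $\mu_S$ almost surely determine the joint law of $(T(x_i)(z))_{i\le N}$ for $z\sim\nu$.

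## 5 Guarantees for Active Learning

In this section $T$ follows the ReLU prior, $d\ge2$, and $\nu$ is known and admissible.

### 5.1 The posterior given unpaired data

**Theorem 3 (Exact posterior).** *Fix a finite design $S$ and $\lambda>0$.*

1. *If $\Phi\ge0$ is Borel and $\Phi(T\circ R)=\Phi(T)$ for all $R\in O_\nu$, then $\mathbb E[\Phi(T)\mid\mu_S]=\mathbb E[\Phi(T)\mid T_S]$ almost surely.*
2. *The predictor (2) is almost surely a measurable function of $\mu_S$.*
3. *For every $x\in\mathcal X$, almost surely $V_F(x\mid\mu_S)\le\sigma^2(x\mid S)$.*

The proof is given in Appendix C.1. Part 1 applies to every function of the family $(\mu(x))_x$. The true posterior of the output distributions is thus obtained by ordinary Gaussian conditioning on the maps. Part 3 requires no Laplace approximation and no small-variance assumption.

### 5.2 Optimality of greedy selection

**Theorem 4 (Optimal rate).** *There are constants $c,C>0$, depending only on $n,d,L,\nu$, such that the following hold for all $N\ge1$.*

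1. *Select $N$ conditions by (1) with $0<\lambda\le N^{-3/n}$, and observe only their output distributions. The predictor (2) satisfies*
$$\mathbb E\int_{\mathcal X}W_2^2(\hat\mu(x),\mu(x))\,dx\le\int_{\mathcal X}\sigma^2(x\mid S)\,dx\le CN^{-3/n}.$$
2. *Consider any randomized strategy that adaptively selects $N$ conditions, observes the entire map $T(x_i)$ at each, and outputs predictions $\check\mu$. Then*
$$\mathbb E\int_{\mathcal X}W_2^2(\check\mu(x),\mu(x))\,dx\ge cN^{-3/n}.$$

The proofs are given in Appendices C.2 and C.3. At the greedy design, the acquisition objective therefore equals the best achievable Wasserstein risk up to a factor independent of $N$.

## 6 Discussion

For infinitely wide ReLU generators, GP conditioning is justified even though only distributions are observed. The justification comes from the roughness of the generator in the noise variable. Section 3.2 shows that a Gaussian prior alone is not enough.

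The guarantees hold under the prior and are not worst-case statements. They do not cover retrained finite networks, smooth activations, the all-parameter tNTK, or $d=1$. Theorem 4 also does not claim that other space-filling designs have a worse rate.

We assume that distributions are observed exactly. For fixed $N$, the upper bound is approached as the number of samples per condition grows (Appendix C.1), but we obtain no bound on the number required. Recovery uses fine scales, so this number may be large. Determining it is the main open question.

# Supplementary Materials

- Appendix A proves the general recovery theorem.
- Appendix B specializes it to the ReLU prior.
- Appendix C proves the active learning guarantees.

Constants $c,C$ may change from line to line, and $\mathcal H^t$ denotes Hausdorff measure.

## A Proof of Theorem 1

Near the diagonal, $q\asymp|z-z'|^2$ and $|\nabla q|\le C|z-z'|$. Hence (R1) gives, locally uniformly for $z\ne z'$,
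$$|\partial^\alpha K(z,z')|\le C_\alpha\big(1+|z-z'|^{2s-|\alpha|}\big). \tag{6}$$
The mean-square derivatives of $G$ of order $\lfloor s\rfloor$ thus have increments of variance $O(|z-z'|^{2(s-\lfloor s\rfloor)})$. By Kolmogorov's criterion, almost surely $F\in C^{s'}_{\rm loc}$ for all $s'<s$. In particular, $F\in C^{1,\beta}_{\rm loc}$ with
$$\beta=9/20.$$
By properness and Sard's theorem, the regular values of $F$ form an open set of full measure. Each has finitely many preimages.

### A.1 A uniform law of large numbers

Let $M=2\lceil s\rceil+2$. Take a countable set of real functions $\chi\in C_c^\infty(\mathbb R^d)$ that is dense in the real Schwartz space, and let $\Psi$ consist of the functions $\psi=\Delta^{M/2}\chi$. Both $\psi$ and $\nabla\psi$ annihilate polynomials of degree less than $M$.

For an integer $m$, put $\varepsilon=2^{-m}$, $J=m^4$ and $\psi_j=\psi(\cdot-je_1)$. For $z\in\mathbb R^d$, an invertible matrix $B$ and $j\le J$, define
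$$X_j(z,B)=\varepsilon^{-s}\int\nabla\psi_j(v)\cdot G(z+\varepsilon Bv)\,dv .$$
For positive definite $Q$, define
$$
\begin{aligned}
V_\psi(Q)&=(-1)^{\lceil s\rceil}\iint\nabla\psi(v)\cdot\nabla\psi(v')\,\big((v-v')^\top Q(v-v')\big)^s\,dv\,dv'\\
&=c_{s,d}\,(\det Q)^{-1/2}\int|\xi|^2|\hat\psi(\xi)|^2\,(\xi^\top Q^{-1}\xi)^{-s-d/2}\,d\xi .
\end{aligned}\tag{7}
$$
The second equality holds, with $c_{s,d}>0$, because the generalized Fourier transform of $(-1)^{\lceil s\rceil}|v|^{2s}$ is a positive multiple of $|\xi|^{-2s-d}$ [15, Theorem 8.16].

**Lemma 1.** *Almost surely, for all $\psi\in\Psi$, all $z\ne z'$ and all invertible $B,B'$, as $m\to\infty$,*
$$\frac1J\sum_{j=1}^JX_j(z,B)^2\to V_\psi(B^\top g(z)B),\qquad \frac1J\sum_{j=1}^JX_j(z,B)X_j(z',B')\to0 .$$

*Proof.* It suffices to fix $\psi$ and a compact set of parameters $(z,z',B,B')$. Write $X_j=X_j(z,B)$ and $X_j'=X_j(z',B')$.

**Step 1: Covariances.** By the vanishing moments, $K_0$ contributes $O(\varepsilon^{M-2s})$ to $\mathbb EX_j^2$. Since $\varepsilon J\to0$, the term $q^s$ contributes $V_\psi(B^\top g(z)B)+o(1)$, uniformly in $j$.

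For large $|i-j|$, expand $K$ to order $M$ in its first argument and use (6). This bounds $|\mathbb EX_iX_j|$ by $C\varepsilon^{M-2s}(\varepsilon|i-j|)^{2s-M}$. Using Cauchy–Schwarz for the remaining pairs, and smoothness off the diagonal for the mixed terms, we get
$$|\mathbb EX_iX_j|\le C(1+|i-j|)^{-2},\qquad|\mathbb EX_iX_j'|\le C\varepsilon^2 .$$

**Step 2: Concentration.** Let $Y$ be either average. Step 1 gives the limit of $\mathbb EY$, and Wick's formula gives $\operatorname{Var}Y\le C/J$. A quadratic polynomial of Gaussian variables satisfies $\mathbb P(|Y-\mathbb EY|>t)\le C\exp(-ct/\sqrt{\operatorname{Var}Y})$ [16, Theorem 6.7]. Therefore
$$\mathbb P\big(|Y-\mathbb EY|>m^{-1/2}\big)\le Ce^{-cm^{3/2}} .$$

**Step 3: Uniformity.** A parameter net of mesh $\varepsilon^{2s+1}$ has at most $e^{Cm}$ points. The Borel–Cantelli lemma gives uniform convergence over these nets. Since $G$ is $C^1$, the average $Y$ is Lipschitz in the parameters with constant $C(G)\varepsilon^{-2s}$. The limits are continuous, so convergence extends to the whole compact set. ∎

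### A.2 Fine structure of the output density

For a smooth real function $f$, let
$$\rho_f(y)=\sum_{z\in F^{-1}(y)}\frac{f(z)}{|\det DF(z)|}.$$
On the set of regular values, this is the continuous density of $F_\#(f\,dz)$.

**Lemma 2.** *Almost surely, for every smooth $f$, every regular value $y$ and every $\psi\in\Psi$,*
$$\lim_{m\to\infty}\frac1J\sum_{j=1}^J\Big(\varepsilon^{1-s}\!\int\psi_j(v)\rho_f(y+\varepsilon v)\,dv\Big)^2=c_{s,d}\int|\xi|^2|\hat\psi(\xi)|^2\,\mathcal E_f(y,\xi)\,d\xi,$$
*where*
$$\mathcal E_f(y,\xi)=\sum_{z\in F^{-1}(y)}\frac{f(z)^2}{p(z)^2}\,(\det\Gamma(z))^{-1/2}\big(\xi^\top\Gamma(z)\xi\big)^{-s-d/2}.$$
*Consequently, $\rho_f$ near $y$ determines $\mathcal E_f(y,\cdot)$.*

*Proof.* **Step 1: Linearization on one branch.** Fix $z\in F^{-1}(y)$, and put $B=DF(z)^{-1}$ and $w=f(z)|\det B|$. For large $m$, the branch through $z$ contributes to $\int\psi_j(v)\rho_f(y+\varepsilon v)\,dv$ the amount
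$$I_j=|\det B|\int_{|v|\le CJ}\psi_j\Big(\frac{F(z+\varepsilon Bv)-y}{\varepsilon}\Big)f(z+\varepsilon Bv)\,dv .$$
Choose $s'$ with $\max(\lfloor s\rfloor,\frac{s+1}2)<s'<s$, and let $P$ be the Taylor polynomial of $F$ at $z$ of degree $\lfloor s\rfloor$. Write $\tilde O$ for bounds up to powers of $J$. At the points $z+\varepsilon Bv$ in the integral,
$$F-P=\tilde O(\varepsilon^{s'}),\qquad (P-y)/\varepsilon=v+\tilde O(\varepsilon).$$

Expand $\psi_j$ around $(P-y)/\varepsilon$. The zeroth-order term tests $\psi_j$ against the rescaled local density of $P_\#(f\,dz)$. That density is smooth, so this term is $O(\varepsilon^M)$. The second-order remainder is $\tilde O(\varepsilon^{2s'-2})$. The first-order term is
$$\frac w\varepsilon\int\nabla\psi_j(v)\cdot(F-P)(z+\varepsilon Bv)\,dv+\tilde O(\varepsilon^{s'}).$$
In $F-P=G+(F_0-P)$, the smooth summand contributes $O(\varepsilon^{M-1})$. Hence, uniformly in $j\le J$,
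$$\varepsilon^{1-s}I_j=wX_j(z,B)+o(1).$$

**Step 2: Summing the branches.** Lemma 1 holds for all parameters simultaneously, so it applies to these random $z$ and $B$. The limit is therefore $\sum_z w^2V_\psi(Q)$ with $Q=B^\top g(z)B$.

Write $\tilde g=ag$. Then $Q^{-1}=a\Gamma$ and $p^2=a^{s+d}\det g$, so $w^2=(f/p)^2a^s/\det\Gamma$. On substituting in (7), the powers of $a$ cancel and the stated formula follows.

**Step 3: Recovering $\mathcal E_f$.** The function $|\xi|^{2M+2}\mathcal E_f(y,\xi)$ is locally integrable and has polynomial growth. By density, the limits determine its integral against $|\hat\chi|^2$ for every real Schwartz function $\chi$. It is also even and continuous away from zero. Taking $\hat\chi$ real, even and concentrated near $\pm\xi_0$ recovers $\mathcal E_f(y,\xi_0)$. ∎

**Lemma 3.** *A finite set of pairwise non-proportional positive definite matrices $\Gamma_i$ is determined, among such sets, by the function $\sum_i(\det\Gamma_i)^{-1/2}(\xi^\top\Gamma_i\xi)^{-s-d/2}$.*

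*Proof.* We first show that the summands are linearly independent. For generic independent vectors $\xi_0,\xi_1$, the quadratics $t\mapsto(\xi_0+t\xi_1)^\top\Gamma_i(\xi_0+t\xi_1)$ are positive on $\mathbb R$ and pairwise non-proportional. Their roots in the upper half-plane are thus distinct. Continue a linear relation analytically from the real axis toward the $i$-th root, avoiding the other roots. Only the $i$-th summand blows up, so its coefficient vanishes.

Two equal sums therefore involve the same proportionality classes, with equal terms in each class. Replacing $\Gamma_i$ by $t\Gamma_i$ multiplies its term by $t^{-s-d}$, so the scales agree too. ∎

### A.3 Generic properties of the labels

Let $Z=\{\det DF=0\}$, and let $Z_2$ be the set where $DF$ has corank at least two. Let $D$ be the set of points whose label $\Lambda=(F,\Gamma)$ is also the label of another point.

**Lemma 4.** *For fixed admissible $\nu$, the following hold almost surely.*

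- **(a)** *$\mathcal H^{d-1/3}(Z)=0$ and $\mathcal H^{d-1}(Z_2)=0$.*
- **(b)** *No value of $F$ is attained at $3d$ distinct points of $Z$.*
- **(c)** *$\mathcal H^1(D)=0$.*
- **(d)** *For almost every $y$, the matrices $\Gamma(z)$, $z\in F^{-1}(y)$, are pairwise non-proportional.*
- **(e)** *$D\cap Z=\emptyset$.*

*Proof.* We use a covering argument in the style of Bulinskaya's lemma [17]. Put $A=DF\,\tilde g^{-1/2}$, so that $\Gamma=AA^\top$. By countable exhaustion, we may restrict to tuples of $\delta$-separated points in a ball, and to the event that the $C^{1,\beta}$ norm of $F$ on a larger ball is below a fixed constant. By (R2), the values of $(F,A)$ at separated tuples have uniformly bounded joint densities. We also use that a bounded semialgebraic set of dimension $b$ has an $\eta$-net of size $O(\eta^{-b})$ [18].

**Step 1: A counting bound.** Let $\mathcal N\subset(\mathbb R^{d\times d})^r$ be semialgebraic of codimension at least $\ell$. Call $(z_1,\dots,z_r)$ *bad* if the values $F(z_i)$ coincide and $(A(z_i))_i\in\mathcal N$.

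Suppose grid cubes of side $\varepsilon$ with centers $a_i$ contain a bad tuple. Then $|F(a_i)-F(a_1)|\le C\varepsilon$, and $(A(a_i))_i$ lies within $C\varepsilon^\beta$ of a bounded part of $\mathcal N$. This has probability $O(\varepsilon^{(r-1)d+\ell\beta})$. There are $O(\varepsilon^{-rd})$ tuples of cubes, so the expected number containing a bad tuple is $O(\varepsilon^{\ell\beta-d})$.

By Fatou's lemma, the bad set is $\mathcal H^t$-null for each $t\ge0$ with $t>d-\ell\beta$. In particular, it is empty if $\ell\beta>d$.

**Step 2: Parts (a)–(d).** For (a), take $r=1$ with $\ell=1$ and $\ell=4$. For (b), take $r=\ell=3d$.

For (c), the identity $AA^\top=A'A'^\top$ means that $A'=AO$ for an orthogonal matrix $O$. Thus $r=2$ and $\ell=d(d+1)/2$, and $d-\ell\beta<1$ for all $d\ge2$.

For (d), allowing a scalar factor gives $\ell=d(d+1)/2-1\ge2$. The points concerned are Lebesgue null, and so is their image under $F$.

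**Step 3: Part (e).** Suppose $z\ne z'$ share a label and $z\in Z$. There is a unit vector $e$ with $e^\top A(z)=e^\top A(z')=0$. The triple $(A(z),A(z'),e)$ lies in a semialgebraic set of dimension at most
$$b=(d-1)+d(d-1)+d(d-1)/2 .$$
Take an $\varepsilon^\beta$-net of the relevant bounded part of this set. For some net point $(A_0,A_0',e_0)$, the centers $a,a'$ of the cubes containing $z,z'$ satisfy
$$|A(a)-A_0|+|A(a')-A_0'|\le C\varepsilon^\beta,\qquad|F(a)-F(a')|\le C\varepsilon,$$
$$|e_0\cdot(F(a)-F(a'))|\le C\varepsilon^{1+\beta}.$$
The last bound holds because $e\cdot F$ has zero gradient at both $z$ and $z'$.

These constraints have probability $O(\varepsilon^{2d^2\beta+d+\beta})$. Summing over the $O(\varepsilon^{-2d-b\beta})$ choices gives
$$O\big(\varepsilon^{\beta(2+d(d+1)/2)-d}\big).$$
The exponent is positive for every $d\ge2$. Letting $\varepsilon\to0$ proves (e). ∎

### A.4 Reassembling the branches

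The next lemma is deterministic. Primes refer to the second map.

**Lemma 5.** *Let $F,F'$ be proper $C^{1,\beta}_{\rm loc}$ maps with labels defined by smooth metrics $\tilde g,\tilde g'$. Suppose both satisfy the conclusions of Lemma 4, and $\Lambda(\mathbb R^d)=\Lambda'(\mathbb R^d)$. Then $F=F'\circ R$ for a smooth isometry $R:(\mathbb R^d,\tilde g)\to(\mathbb R^d,\tilde g')$.*

*Proof.* **Step 1: Matching labels.** Let $E=\Lambda^{-1}(\Lambda(D)\cup\Lambda'(D'))$. By (e), the labels involved have invertible matrix part, so $E\cap Z=\emptyset$. By (c), the set $F(D)\cup F'(D')$ is $\mathcal H^1$-null. Since $F$ is a local diffeomorphism off $Z$, we get $\mathcal H^1(E)=0$.

Put $V=\mathbb R^d\setminus E$ and define $V'$ symmetrically. The equation $\Lambda'\circ R=\Lambda$ defines a bijection $R:V\to V'$. It preserves the rank of the differential and maps bounded sets to bounded sets.

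Suppose $z_i\to z\in V$. By properness, any points with $\Lambda'$-label $\Lambda(z_i)$ converge to $R(z)$, and any points with $\Lambda$-label $\Lambda(z_i)$ converge to $z$. Hence $R$ is continuous on $V$. If $z\notin Z$, then $F$ and $F'$ are injective near $z$ and $R(z)$, so nearby labels are also unique. Thus $V\setminus Z$ is open, and on it $R=(F')^{-1}\circ F$ locally. The identity $\Gamma'\circ R=\Gamma$ says that $R$ is a $C^1$ local isometry there.

**Step 2: Fibers near a critical point.** Fix $z_0\in Z\setminus Z_2$. Choose a linear map $\Pi:\mathbb R^d\to\mathbb R^{d-1}$ such that $\Pi\Gamma(z_0)\Pi^\top$ is invertible. Then $\Pi F$ and $\Pi F'$ are submersions at $z_0$ and $R(z_0)$.

There are thus $C^{1,\beta}$ charts $\gamma:U\times I\to\mathbb R^d$ and $\gamma':U\times I'\to\mathbb R^d$ around these points with
$$\Pi F(\gamma(v,t))=v=\Pi F'(\gamma'(v,t')).$$
Here $U$ is a ball around $v_0=\Pi F(z_0)$, and $I,I'$ are intervals around zero. After shrinking $U$ and $I$, continuity of $R$ lets us write
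$$R(\gamma(v,t))=\gamma'(v,\phi(v,t))\quad\text{whenever }\gamma(v,t)\in V .$$

The curve $\gamma(v_0,\cdot)$ is not contained in $Z$. Otherwise its tangent would span $\ker DF$ at each point, so $F$ would be constant on it, contrary to (b). Since $\mathcal H^1(E)=0$, there is $t_1$ with $\gamma(v_0,t_1)\in V\setminus Z$. Near $(v_0,t_1)$, the function $\phi$ is $C^1$ and $\partial_t\phi\neq0$. Shrinking $U$ and reversing $I'$ if necessary, we may assume that $\phi(\cdot,t_1)$ is Lipschitz and $\partial_t\phi(\cdot,t_1)>0$ on $U$.

For almost every $v$, the curve $\gamma(v,\cdot)$ avoids $E$, and both curves $\gamma(v,\cdot),\gamma'(v,\cdot)$ meet their critical sets in zero length. For such $v$, the function $\phi(v,\cdot)$ is continuous and injective, hence increasing. It matches the noncritical parts of the curves isometrically. Let $\ell(v,t)$ and $\ell'(v,t')$ denote signed arc length from parameter zero, in the metrics $\tilde g$ and $\tilde g'$. Then
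$$\ell'(v,\phi(v,t))=\ell'(v,\phi(v,t_1))+\ell(v,t)-\ell(v,t_1). \tag{8}$$

**Step 3: Arc length is $2/3$-Hölder.** Let $\varepsilon=|\tilde v-v|$ be small and put $\delta=\gamma(\tilde v,\cdot)-\gamma(v,\cdot)$. With a dot denoting $\partial_t$, we have $|\delta|\le C\varepsilon$ and $|\dot\delta|\le C\varepsilon^\beta$. Taylor expansion of the length integrand gives
$$\ell(\tilde v,t)-\ell(v,t)=\int_0^t b\cdot\dot\delta+O(\varepsilon^{2\beta}),\qquad b=\frac{\tilde g(\gamma)\dot\gamma}{|\dot\gamma|_{\tilde g}} .$$
The function $b$ is $\beta$-Hölder. Its mollification $\bar b$ at scale $\sqrt\varepsilon$ satisfies $|b-\bar b|\le C\varepsilon^{\beta/2}$ and $|\partial_t\bar b|\le C\varepsilon^{(\beta-1)/2}$. Integrating the $\bar b$ term by parts yields
$$\Big|\int_0^t b\cdot\dot\delta\Big|\le C\big(\varepsilon^{3\beta/2}+\varepsilon^{(1+\beta)/2}\big)\le C\varepsilon^{2/3}.$$
So $\ell$, and likewise $\ell'$, is $2/3$-Hölder.

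Since $\partial_{t'}\ell'\ge c>0$, equation (8) shows that $\phi$ is $2/3$-Hölder on the dense set where (8) holds. By continuity, $R$ is $2/3$-Hölder on a neighborhood of $z_0$ in $V$.

**Step 4: Crossing the critical set.** Fix a direction. Almost every line in that direction avoids $E\cup Z_2$, which is $\mathcal H^{d-1}$-null. Almost every such line also meets $Z$ in an $\mathcal H^{2/3}$-null set. Indeed, the upper integral of $\mathcal H^{2/3}(Z\cap\text{line})$ over parallel lines is at most $C\mathcal H^{d-1/3}(Z)=0$ [19, Theorem 7.7].

Take a compact segment of such a line. Off $Z$, the map $R$ has a bounded derivative along it. Cover its intersection with $Z$ by finitely many intervals $I_i$ with $\sum|I_i|^{2/3}$ arbitrarily small. By Step 3, the sum of the oscillations of $R$ on these intervals is arbitrarily small. The same holds on every subsegment, so $R$ is Lipschitz on the segment. It preserves speed almost everywhere, and hence for the endpoints $a,a'$,
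$$\operatorname{dist}_{\tilde g'}(R(a),R(a'))\le\operatorname{length}_{\tilde g}[a,a']. \tag{9}$$

Small translations and continuity give (9) for all $a,a'\in V$. Since $R$ is locally bounded and $V$ is dense, $R$ extends continuously to $\mathbb R^d$, and (9) persists. Taking the infimum over polygonal paths shows that $R$ does not increase Riemannian distances.

The same argument applies to $R^{-1}$, and the two extensions are mutually inverse. A distance-preserving bijection of connected Riemannian manifolds is a smooth isometry [20]. Finally, $F=F'\circ R$ holds by continuity. ∎

### A.5 Conclusion

Let $\mathcal G_\nu$ be a Borel set of probability one consisting of proper $C^{1,\beta}_{\rm loc}$ maps for which Lemmas 2 and 4 hold. Take $F,F'$ as in Theorem 1.

The two output densities agree near every common regular value. Lemma 2, with $f=p$ and $f=p'$ respectively, shows that the functions (5) agree there. By Lemmas 3 and 4(d), the two maps have the same labels above almost every $y$.

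Preimages of null sets under $F$ or $F'$ are null, since the critical sets are null. The label sets are closed by properness. Taking closures gives $\Lambda(\mathbb R^d)=\Lambda'(\mathbb R^d)$. Lemma 5 now provides $R$ with $F=F'\circ R$ and $R^*\tilde g'=\tilde g$.

Let $p''$ be the smooth density of $(R^{-1})_\#\nu'$, and put $f=p-p''$. Then $\rho_f=0$ on the regular values of $F$. By Lemma 2, $\mathcal E_f=0$ there, so $f$ vanishes on a dense set. Hence $R_\#\nu=\nu'$.

By (4), $\tilde g=ag$ with $a^s=(d\nu/d\mathrm{vol}_{\tilde g})^2$. Thus $R$ also preserves $a$, and $R^*g=g$. ∎

## B Proof of Theorem 2

We regard $T$ as a positively 1-homogeneous field of $u\in\mathbb R^{n+d+1}\setminus\{0\}$. Steps 1–3 show that each $T(x)$ is regular with $s=3/2$.

**Step 1: Condition (R1).** We have $\kappa(\cos\vartheta)=1-\vartheta^2/2+\vartheta^3/(3\pi)+O(\vartheta^4)$. The angle map $\vartheta\mapsto\arccos\kappa(\cos\vartheta)$, for $\vartheta\ge0$, therefore extends analytically across zero as $\vartheta-\vartheta^2/(3\pi)+O(\vartheta^3)$. Iterating it and separating even and odd powers gives
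$$\kappa^{\circ L}(\cos\vartheta)=f_0(\vartheta^2)+\vartheta^3f_1(\vartheta^2),\qquad f_1(0)=\frac L{3\pi},$$
with $f_0,f_1$ analytic near zero.

The squared angle is smooth near the diagonal. Distinct inputs $(x,z,1)$ are never parallel, so the kernel is smooth off the diagonal. Hence (R1) holds with $q=(|u||u'|f_1(\vartheta^2))^{2/3}\vartheta^2$ and
$$g(z)=\Big(\frac{L|u|^2}{3\pi}\Big)^{2/3}\,\frac{|u|^2I-zz^\top}{|u|^4}. \tag{10}$$

The expansion also shows that $K_L$ has Lipschitz second derivatives near the diagonal of the unit sphere. Since $\nabla T$ is 0-homogeneous,
$$\mathbb E|\nabla T(u)-\nabla T(u')|^2\le C|u-u'|\qquad(|u|,|u'|\ge1). \tag{11}$$
In particular, $T$ is almost surely $C^{1,\beta}_{\rm loc}$ in all its variables.

**Step 2: Condition (R2).** We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. So $\kappa$ and its iterates have nonnegative Taylor coefficients and a positive linear coefficient. By the Schur product theorem,
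$$K_L-cK_1\ \text{is positive semidefinite for some }c>0. \tag{12}$$
It thus suffices to treat $K_1(u,u')=2\,\mathbb E_w[(w\cdot u)_+(w\cdot u')_+]$, where $w$ is standard Gaussian.

Let $G$ be a scalar field with this covariance. Suppose that $\sum_i(a_iG(u_i)+\partial_{b_i}G(u_i))$ has variance zero, where the $u_i$ are distinct with last coordinate one and the $b_i$ have last coordinate zero. Then
$$\sum_i\mathbf 1\{w\cdot u_i>0\}\;w\cdot(a_iu_i+b_i)=0\quad\text{for almost every }w.$$
The hyperplanes $u_i^\perp$ are distinct. Comparing the two sides of one of them gives $a_iu_i+b_i=0$. The last coordinate gives $a_i=0$, and then $b_i=0$.

**Step 3: Condition (R3).** By homogeneity, uniformly in $\omega\in\mathbb S^{d-1}$,
$$r^{-1}T(x)(r\omega)\to T_\infty(\omega):=T(0,\omega,0)\qquad(r\to\infty).$$
The limit does not depend on $x$. It is $C^1$, and each of its values is standard Gaussian in $\mathbb R^d$.

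Cover the sphere by $O(\varepsilon^{1-d})$ caps of radius $\varepsilon$. On the event that the Lipschitz constant of $T_\infty$ is below a fixed bound, each cap contains a zero with probability $O(\varepsilon^d)$. So $T_\infty$ almost surely has no zero, and $T(x)$ is proper.

**Step 4: Isometries of $g$.** Write $z=(1+|x|^2)^{1/2}\tan\varphi\;\omega$ with $0\le\varphi<\pi/2$. Then (10) is a constant multiple of
$$\cos^{-4/3}\!\varphi\,\big(d\varphi^2+\sin^2\!\varphi\,d\omega^2\big).$$
The infimal length of a curve from $z$ to infinity is proportional to $\int_\varphi^{\pi/2}\cos^{-2/3}t\,dt$. This is finite and is maximized only at $z=0$.

Every isometry therefore fixes zero, and its differential there is orthogonal. Orthogonal maps are isometries of $g$, and an isometry is determined by its value and differential at one point. Hence the isometry group is $O(d)$.

**Step 5: Aligning the conditions.** Let $W(T)=\int_{\mathbb S^{d-1}}T_\infty(\omega)\omega^\top d\omega$. By isotropy, its entries are independent Gaussians. Their variance is positive because $\kappa^{\circ L}$ has nonnegative coefficients and a positive linear one. So $W(T)$ is almost surely invertible.

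Let $\mathcal G$ be the event that $W(T)$ is invertible and that each $T(x_i)$ lies in the set given by Theorem 1 for its law. Suppose $T,T'\in\mathcal G$ have the same data. Theorem 1 and Step 4 give $T(x_i)=T'(x_i)\circ R_i$ with $R_i\in O_\nu$. Passing to infinity gives $T_\infty=T_\infty'\circ R_i$, so $W(T)=W(T')R_i$. Hence $R_i=W(T')^{-1}W(T)$ does not depend on $i$. ∎

## C Proofs of the Active Learning Guarantees

### C.1 Proof of Theorem 3

**Step 1: Invariant functions are observable.** Let $h$ be a Borel function of $T_S$ that is invariant under $O_\nu$. By Theorem 2, its restriction to $\mathcal G$ is constant on the fibers of $T\mapsto\mu_S$.

For a Borel set $B$, the images of $\mathcal G\cap\{h\in B\}$ and $\mathcal G\cap\{h\notin B\}$ under this map are disjoint analytic sets. By Lusin's separation theorem, a Borel set separates them. Thus $h$ is almost surely a measurable function of $\mu_S$. The predictor (2) is invariant, which proves part 2.

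**Step 2: Conditional expectations.** Let $h(T_S)$ be a version of $\mathbb E[\Phi(T)\mid T_S]$. Both the prior and $\Phi$ are invariant under $O_\nu$, so $h(T_S\circ R)$ is another version for each $R\in O_\nu$. By Fubini's theorem, the Haar average over this compact group is also a version. It is invariant, hence a function of $\mu_S$ by Step 1. Since $\mu_S$ is a function of $T_S$, part 1 follows.

**Step 3: Fréchet variance.** By part 1, $\mu(x)$ has the same conditional law given $\mu_S$ as given $T_S$. Let $\bar T=\mathbb E[T(x)\mid T_S]$. By Gaussianity, $T(x)-\bar T$ is independent of $T_S$. Taking $\rho=\bar T_\#\nu$ gives, almost surely,
$$V_F(x\mid\mu_S)\le\mathbb E\|T(x)-\bar T\|_{L^2(\nu)}^2\le\mathbb E\Big\|T(x)-\sum_i\alpha_iT(x_i)\Big\|_{L^2(\nu)}^2 .$$
Equation (3) completes the proof. ∎

**Finite samples.** The predictor $\hat\mu$ is a square-integrable random element of the separable metric space $L^2(\mathcal X;\mathcal P_2)$. It can be approximated in mean square by finitely valued functions of $\mu_S$. Infinite i.i.d. samples from each $\mu(x_i)$ determine $\mu_S$, so the level sets of these functions can be approximated by events that depend on finitely many samples. Finite-sample predictors therefore approach the risk of $\hat\mu$.

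### C.2 Proof of Theorem 4, upper bound

The first inequality follows from (3), and Theorem 3 shows that the predictor uses only $\mu_S$. For the second inequality, we use the trace-reduction argument familiar from randomly pivoted Cholesky factorization [21]. We identify kernels with operators on $L^2(\mathcal X)$.

**Step 1: Approximation.** For $1/h\in\mathbb N$, let $P_h$ be the orthogonal projection onto functions that are affine on each grid cube of side $h$. Its rank is $(n+1)h^{-n}$. By (11), the first-order Taylor remainder of $x\mapsto T(x)(z)$ on a cube has second moment at most $C_0h^3$, uniformly in $z$. Hence
$$\operatorname{Tr}\big((I-P_h)k\big)=\int\mathbb E\big\|(I-P_h)T(\cdot)(z)\big\|^2_{L^2(\mathcal X)}\,d\nu(z)\le C_0h^3 .$$

**Step 2: One greedy step.** Let $k_t$ be the GP posterior kernel after $t$ selections, and put $\tau_t=\operatorname{Tr}k_t=\int\sigma^2(x\mid x_1,\dots,x_t)\,dx$. The rank-one update formula gives
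$$\tau_t-\tau_{t+1}=\max_x\frac{\|k_t(\cdot,x)\|_{L^2}^2}{k_t(x,x)+\lambda}\ge\frac{\|k_t\|_{\rm HS}^2}{\tau_t+\lambda}.$$

Suppose $\tau_t\ge\lambda$. Choose the largest $h$ with $1/h\in\mathbb N$ and $C_0h^3\le\tau_t/2$. Since $\tau_t\le\tau_0$, the rank $r$ of $P_h$ is at most $C\tau_t^{-n/3}$. Since $0\preceq k_t\preceq k$,
$$\tau_t/2\le\operatorname{Tr}(P_hk_t)\le\sqrt r\,\|k_t\|_{\rm HS}.$$
It follows that $\tau_t-\tau_{t+1}\ge\tau_t/(8r)\ge c\,\tau_t^{1+n/3}$.

**Step 3: Iteration.** By convexity, $\tau_{t+1}^{-n/3}\ge\tau_t^{-n/3}+cn/3$ as long as $\tau_t\ge\lambda$. Therefore $\tau_N\le\max(\lambda,CN^{-3/n})$. ∎

### C.3 Proof of Theorem 4, lower bound

We resample the generator on an unqueried cube, following the bump-function method of average-case analysis [22]. The additional task is to show that resampling moves the output distribution as well as the map.

Partition $\mathcal X$ into cubes of side $h$, with $h^{-n}\ge2N$ and $cN^{-1/n}\le h\le h_0$, where $h_0$ is a small constant. Fix an open cube $Q$, and let $Q/2$ be the concentric cube of half the side.

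**Step 1: A region of invertibility.** The matrices $DT(x)(0)$ have bounded densities, uniformly in $x$, and $T$ is locally $C^{1,\beta}$. So there are $r>0$ and $b\ge1$ such that, for each $x$, the map $T(x)$ is $b$-bi-Lipschitz on $B(0,r)$ with probability at least $0.9$.

Choose a $10b^2h$-separated set of points $z_j\in B(0,r/2)$, with cardinality of order $h^{-d}$. By translating and rescaling a fixed smooth bump, obtain functions $f_j$ supported in $Q\times B(z_j,h)$ such that
$$0\le f_j\le c_0h^{3/2},\qquad f_j=c_0h^{3/2}\ \text{ on }(Q/2)\times B(z_j,h/2).$$

**Step 2: Splitting the prior.** Put $m=n+d$. On $\mathbb S^m$, the eigenvalues of $K_1$ at even spherical harmonic degrees $l$ are positive and of order $(1+l)^{-(m+3)}$ [23, Appendix D].

Let $f(x,z)$ be smooth and supported in a fixed compact set. Then $f/|u|$ defines a function on the open upper hemisphere, which we extend evenly. Together with (12), this bounds its reproducing kernel norm by a Sobolev norm:
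$$\|f\|_{K_L}\le C\|f\|_{H^{(m+3)/2}(\mathbb R^m)} .$$

The $f_j$ have disjoint supports. So for integers $a\ge0$,
$$\Big\|\sum_j\zeta_jf_j\Big\|_{H^a}^2\le C_ac_0^2\,h^{3+m-2a}\sum_j\zeta_j^2 .$$
Interpolation extends this to $a=(m+3)/2$. For a small constant $c_0$, we get $\|\sum_j\zeta_jf_j\|_{K_L}^2\le\sum_j\zeta_j^2$. By duality, $K_L-\sum_jf_j\otimes f_j$ is positive semidefinite.

We can therefore realize two copies of the prior as
$$T=T_0+\sum_j\zeta_jf_je_1,\qquad\tilde T=T_0+\sum_j\tilde\zeta_jf_je_1,$$
where $\zeta_j,\tilde\zeta_j$ are independent standard Gaussians, independent of $T_0$. Write $\tilde\mu(x)=\tilde T(x)_\#\nu$.

**Step 3: The distributions differ.** Fix $x\in Q/2$. For small $h_0$, the following three events hold together with probability at least $3/4$:

- $T(x)$ is $b$-bi-Lipschitz on $B(0,r)$;
- $c_0h^{3/2}\max_j|\zeta_j-\tilde\zeta_j|\le h$;
- the average of $|\zeta_j-\tilde\zeta_j|$ over $j$ is at least $1$.

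On this event, the points $y_j=T(x)(z_j)$ are $10bh$-separated. Both $T(x)$ and $\tilde T(x)$ send $B(z_j,h)$ into $B(y_j,2bh)$. On the latter ball, define
$$\varphi(y)=\operatorname{sign}(\zeta_j-\tilde\zeta_j)\;e_1\cdot(y-y_j).$$
This function is 1-Lipschitz on the union of the balls, so it has a 1-Lipschitz extension to $\mathbb R^d$. The two maps agree outside the balls $B(z_j,h)$. Hence
$$W_2(\mu(x),\tilde\mu(x))\ge\int\varphi\,d\big(\mu(x)-\tilde\mu(x)\big)=\sum_j|\zeta_j-\tilde\zeta_j|\int f_j(x,z)\,d\nu(z)\ge ch^{3/2}.$$

**Step 4: Adaptive strategies.** Run the strategy on $T$ and on $\tilde T$ with the same internal randomness. Let $\mathcal A_Q$ be the event that the first run never queries $Q$. The generators agree outside $Q$, so on $\mathcal A_Q$ the two runs and their predictions coincide.

Both runs have the same expected loss. The triangle inequality and Step 3 give, for $x\in Q/2$,
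$$\mathbb E\,W_2^2(\check\mu(x),\mu(x))\ge\tfrac14\,\mathbb E\big[\mathbf 1_{\mathcal A_Q}W_2^2(\mu(x),\tilde\mu(x))\big]\ge ch^3\big(\mathbb P(\mathcal A_Q)-\tfrac14\big).$$
At most $N\le h^{-n}/2$ cubes are queried, so the average of $\mathbb P(\mathcal A_Q)$ over the cubes is at least $1/2$. Integrating over all the cubes $Q/2$ gives a risk of at least $ch^3\ge cN^{-3/n}$. ∎
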